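# Predicting local properties of short-range entangled ground states of known gapped Hamiltonians from one noisy snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground state properties of gapped lattice Hamiltonians are NP-hard to compute, yet classical machine learning (ML) algorithms predict them efficiently from measurement data. We ask how much data is needed when the Hamiltonians are known. Consider a geometrically local $n$-qubit family $H(x)$ with unique ground states and a constant gap, connected to a product state by an unknown gapped path of constant length. We prove that one copy of one ground state, measured once in random single-qubit Pauli bases, is enough. From this snapshot, a classical algorithm predicts any normalized sum of local observables to error $\epsilon$, for all $x$ at once, with probability $1-\delta$ and in time $n\,2^{\mathrm{polylog}(1/\epsilon\delta)}$. This remains true if the outcomes are replaced by coin flips at any known constant rate below one, and under weak unknown single-qubit noise. The same class of instances is NP-hard without data. In phases containing a known commuting projector model with local topological order, one snapshot suffices at all but an arbitrarily small constant fraction of the sites.

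## I. Introduction

A spectral gap does not make ground states easy to compute. On a square lattice, estimating a single-qubit expectation value is NP-hard under randomized reductions, even with a unique ground state and a constant gap. Huang, Kueng, Torlai, Albert and Preskill [1] showed that a classical algorithm can overcome this obstacle by learning from experiments. Lewis, Huang, Tran, Lehner, Kueng and Preskill [2] reduced the number of training states to $\log(n)\,2^{\mathrm{polylog}(1/\epsilon)}$; see also [3]. Wanner et al. [4] removed the factor $\log n$ for a known observable.

In these works the data does two jobs. It tells the learner what the Hamiltonian is, and it breaks the computational hardness. The first job is statistical: even an unknown one-qubit Hamiltonian requires order $1/\epsilon^2$ copies of its ground state for additive error $\epsilon$. But in many applications the Hamiltonian is known, and the advantage of learning over direct computation comes from the second job. How many experiments does that job need?

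We show that for short-range entangled ground states the answer is one. Let
$$H(x)=\sum_j h_j(x),\qquad x\in[-1,1]^m,$$
be a known, geometrically local, uniformly gapped family with unique ground states $\psi(x)$. By *short-range entangled* we mean that some gapped path of constant length joins them to a product state. The learner does not know this path. It receives one classical shadow snapshot [6] of a single state $\psi(x_0)$, which is one basis label and one bit per qubit. For a normalized sum $O$ of local observables, it outputs a function $h_O^*$ such that, with high probability,
$$\sup_{x\in[-1,1]^m}\bigl|h^*_O(x)-\langle O\rangle_{\psi(x)}\bigr|\le\epsilon .\tag{1}$$
The running time is linear in $n$ and quasi-polynomial in $1/\epsilon$. Higher precision and stronger readout noise cost only computation, and never a second copy. We assume no translation invariance, so the snapshot cannot be averaged over space. The NP-hard instances satisfy all our assumptions, so the number of copies is optimal unless $\mathsf{NP}=\mathsf{RP}$.

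The reason is a rigidity property. Many states may look like gapped ground states inside a finite window, and choosing among them is the hard part of the problem. We prove that two such short-range entangled states, if they agree roughly on a shell, agree almost exactly inside it. The number of competing answers is therefore governed by their disagreement on a surface, while the evidence against them grows with their disagreement in a volume.

Earlier single-copy protocols [7, 8, 9] need no assumption on the phase, but they keep the copy coherent and evolve it under the Hamiltonian. Šmíd and Bondesan [5] learn from a single ground state by exploiting lattice symmetry. Wang et al. [10] reduce shot noise numerically by imposing physical constraints on estimated marginals. The closest classical result is due to El Alaoui and Montanari [11]. They show that revealing a small fraction of the labels makes local Bayesian estimation nearly optimal on amenable graphs, on average over vertices, also by comparing surface with volume. Our setting is quantum and has no prior, and in the short-range entangled case our guarantee applies to each individual site. Noisy advice has also been used to improve approximation algorithms for constraint satisfaction [12].

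## II. ML algorithm and rigorous guarantee

### A. Definitions

The qubits occupy $\Lambda=\{1,\dots,L\}^d$, with $n=L^d$. Distances are in the sup norm. We write $B(j,r)$ for a ball in $\Lambda$ and $X^{+r}$ for the $r$-neighborhood of a set $X$. For two states, $\|\phi-\phi'\|_X$ is the maximum of $|\langle A\rangle_\phi-\langle A\rangle_{\phi'}|$ over operators $A$ supported on $X$ with $\|A\|\le1$.

Fix a range $r_*$, a strength $J$ and a gap $\gamma$, all known to the learner. Constants depend only on $d,r_*,J,\gamma$. A *path* is a Hamiltonian $G(s)=\sum_{j\in\Lambda}g_j(s)$, $s\in[0,1]$, where $g_j$ is supported on $B(j,r_*)$, is continuous and piecewise $C^1$, and obeys $\|g_j\|,\|\partial_sg_j\|\le J$. The path is *gapped* if every $G(s)$ has a unique ground state and gap at least $\gamma$.

We make four assumptions.

**(a) Hamiltonian.** Along every straight segment in $[-1,1]^m$, $H(x)$ is a gapped path. The learner can evaluate each $h_j(x)$ to $k$ digits in time $\mathrm{poly}(k)$. The derivative bound holds, for example, when each term depends with bounded derivative on $O(1)$ coordinates, as in [2].

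**(b) Reference model.** The learner knows commuting projectors $q_j$, supported on $B(j,r_*)$, with a unique common null vector $\Omega$. Let $\Pi_X=\prod_{i\in X}(1-q_i)$. They satisfy local topological order [18]: for $r\ge r_*$ and $A$ supported on $B(j,r)$,
$$\Pi_{B(j,2r)}\,A\,\Pi_{B(j,2r)}=\langle A\rangle_\Omega\,\Pi_{B(j,2r)}.\tag{2}$$
The *product reference* is $q_j=|1\rangle\langle1|_j$. Another example is the toric code [25] on a square with free boundary.

**(c) Phase.** For a known $x_0$, some unknown gapped path has initial ground state $\Omega$ and final ground state $\psi:=\psi(x_0)$. We write $H=H(x_0)$.

**(d) Data.** Each qubit of one copy of $\psi$ passes through its own unknown channel, within diamond distance $\theta$ of the identity. It is then measured in a uniformly random, recorded Pauli basis. Independently for each qubit, the outcome is kept with a known probability $p>0$ and is otherwise replaced by a fair coin. The learner is not told which outcomes were replaced.

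A *local Pauli observable at $j$* is a Pauli string on $B(j,r_*)$. The observables $O$ that we predict are known real linear combinations of these, with $\|O\|\le1$.

### B. Hypothesis class and ML model

The algorithm has one integer parameter $\ell\ge1/p$. It uses a constant $r_0$ from Lemma 3 and the derived quantities
$$v=(2r_0+1)^d,\quad \mu=\ell^{\,3d+2v+2},\quad \lambda=22\ell\mu,\quad R=(\ell+1)\lambda,\quad K=(4R+1)^d .$$
If $L<\lambda$, it diagonalizes $H(x)$ directly. Otherwise it cuts $\Lambda$ into rectangular tiles with sides at least $\lambda/4$ and diameter at most $\lambda/2$. Each tile is treated separately. Pick a site $o$ in the tile, and let $\Lambda_1=B(o,2R)$ and $\Lambda_2=B(o,2R+2K^3)$.

*Hypotheses.* Every path $G$, gapped or not, defines a quasi-local spectral flow unitary $V[G]$ [13, 14]. The hypotheses are the states $\phi=V[G]\Omega$, where $G$ runs over a grid of piecewise linear paths with terms in $\Lambda_2$.

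The learner keeps only the hypotheses that pass a finite test, described in Appendix A. We call them *admissible*. For all $A$ on $\Lambda_1$ with $\|A\|\le1$, they obey
$$\mathrm{Re}\,\langle A^\dagger[H,A]\rangle_\phi\ge\gamma\bigl(\langle A^\dagger A\rangle_\phi-|\langle A\rangle_\phi|^2\bigr)-2^{-K},\tag{3}$$
$$\bigl\|\bigl(F(A)-\langle A\rangle_\phi\bigr)\phi\bigr\|\le2^{-K}.\tag{4}$$
Here $F(A)$ is a time average of $A$ that removes transitions across the gap [8, 17]. Inequality (3) is the standard local form of a gap [20]; its $\gamma=0$ version underlies the relaxations in [21].

*Training.* A *feature* is a pair $\alpha=(j,P)$, where $|j-o|<R$ and $P$ is a nonidentity Pauli string on $B(j,r_0)$. The site and the feature belong to *annulus* $t=\lfloor|j-o|/\lambda\rfloor\in\{0,\dots,\ell\}$. From the bases $P_i^{\rm meas}$ and outcomes $s_i=\pm1$, form
$$y_\alpha=\prod_{i\in\mathrm{supp}P}\frac3p\,s_i\,\mathbb 1[P_i^{\rm meas}=P_i].$$
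The learner selects an admissible $\phi^*$ that minimizes, to within $2^{-\ell}$, the weighted loss
$$\sum_\alpha2^{-t(\alpha)}\bigl(y_\alpha-\langle P\rangle_\phi\bigr)^2.\tag{5}$$

*Prediction.* For a local Pauli observable $P$ at a site $j$ of the tile, output $h_P^*(x)=\langle U^\dagger PU\rangle_{\phi^*}$. Here $U$ is the spectral flow from $x_0$ to $x$, restricted to a neighborhood of $j$ as in [16]. Extend linearly to $O$.

### C. Rigorous guarantee

**Theorem 1 (One snapshot suffices).** *There are constants $C,\theta_0>0$ with the following property. Assume (a)–(d) with $\theta\le\theta_0$, and let $0<\epsilon,\delta,\beta<1/2$.*

1. *For the product reference, take $\ell\ge C\bigl(\log^2\frac1{\epsilon\delta}+\frac1p\bigr)$. Then for each observable $O$, Eq. (1) holds with probability at least $1-\delta$.*
2. *For any reference, take $\ell\ge C\bigl(\log^2\frac1{\epsilon\delta}+\frac1p+\frac1\beta\bigr)$. Then with probability at least $1-\delta$, there are at least $(1-\beta)n$ sites at which Eq. (1) holds for every local Pauli observable.*

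*Training and prediction take classical time $n\,2^{\mathrm{poly}(\ell)}$. The prediction at a site reads the Hamiltonian and the snapshot only within distance $\mathrm{poly}(\ell)$.*

**Corollary 1.** *In the setting of Theorem 1(1), let $p\ge1/\mathrm{polylog}(n)$ and fix $c>0$. With probability $1-n^{-c}$, one snapshot yields all local Pauli expectations and the ground energy of every $H(x)$ to error $n^{-c}$, in time $2^{\mathrm{polylog}(n)}$ for each $x$.*

**Corollary 2.** *In the setting of Theorem 1(2), with $p$ fixed, $O(\log(n/\delta))$ independent snapshots give Eq. (1) for all $O$ with probability $1-\delta$. This number does not depend on $\epsilon$. After the snapshots are averaged, the time is $n\,2^{\mathrm{polylog}(1/\epsilon)}$.*

The next statement adapts the hardness result of [1]. It shows that the snapshot cannot be dropped, and that the time cannot be subexponential in every power of $1/p$.

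**Proposition 1.** *Take $d=2$, the product reference, suitable constants, and $\epsilon=\delta=1/10$. If a randomized polynomial-time algorithm achieves the guarantee of Theorem 1(1) without data, then $\mathsf{NP}=\mathsf{RP}$. If an algorithm achieves it from one snapshot in time $\mathrm{poly}(n)\,2^{(1/p)^{o(1)}}$, then SAT instances of size $k$ can be solved in randomized time $2^{k^{o(1)}}$.*

Anyons explain the difference between the two parts of Theorem 1.

**Proposition 2.** *There is $c>0$ with the following property. For the toric code reference, $p\le1/2$ and large odd $L$, two instances of (a)–(d) have identical terms within distance $L/4$ of the center. A local Pauli observable at the center has expectation $+1$ in one and $-1$ in the other, while their snapshots have total variation distance at most $1-c$. Hence a predictor that reads only those terms cannot achieve the guarantee of Theorem 1(1) for $\delta<c/2$.*

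## III. Proof ideas

Call a quantity *negligible* if it is at most $Ce^{-c\sqrt\ell}$ for constants $C,c>0$. Two states are *close at $j$* if their expectations of every Pauli string on $B(j,r_0)$ differ by at most a constant $\kappa$, fixed in Lemma 3.

### A. Admissible states are isolated

Suppose two admissible states have substantial overlap on a ball of radius $r$. By Eq. (4), both are nearly eigenvectors of $F(A)$. For $A$ near the center, this operator is nearly supported in the ball. The two eigenvalues must then agree up to a rapidly decaying function of $r$.

By Eq. (2), this precision gives substantial overlap on a ball twice as large, so the argument can be repeated. Closeness to constant accuracy at a constant scale thus improves itself to near equality.

### B. Boundary law for admissible states

**Theorem 2 (Boundary law).** *Assume (a) and (b). Let $\phi$ be admissible and let $S=\{j:s\le|j-o|\le s+20\ell\}$, where $0\le s<R-20\ell$. The admissible states that are close to $\phi$ at every site of $S$ fall into at most $2^{|S|}$ classes. Two states in the same class have negligible distance on $B(o,s)$. For the product reference there is only one class.*

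For a classical Hamiltonian this is a simple exchange argument, like the counting for local codes in [19]. If two configurations agree on a shell, swapping their interiors preserves their total energy. If the interiors differ, the gap says that both energies rise, which is a contradiction. In the quantum proof, the shell decouples an algebra of interior operators, and Eq. (3) forces the state to be the unique ground state of one block of that algebra.

### C. Prediction error bound

Consider the product reference. Let $E_t$ be the squared error of a hypothesis on the features of annulus $t$. Annulus $t+1$ contains $\mu$ disjoint shells, so on one of them the hypothesis has only $O(E_{t+1}/\mu)$ noticeable errors. By Theorem 2, a list of these errors determines the hypothesis on annulus $t$.

A hypothesis with such a short description cannot fit much noise. It gains at most a small multiple of $\sqrt{E_tE_{t+1}}$ from the noise, while it pays $E_t$ for being wrong. With the weights $2^{-t}$, the payments exceed the gains. Only the outermost annulus is uncontrolled, and its weight is $2^{-\ell}$.

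## IV. Outlook

For known gapped Hamiltonians with short-range entangled ground states, one run of one experiment is enough to remove the NP-hardness of predicting local properties. Our algorithm is an exhaustive search with very large constants, and it is not practical as stated. A natural next step is to minimize Eq. (5) over a variational family, with Eqs. (3) and (4) as penalties.

We have not treated all gapped Hamiltonians. It is open whether a boundary law follows from the gap alone. Such a law would be the main step toward Theorem 1(2) without a reference model. It is also open whether the time in Corollary 1 can be made polynomial for local observables at constant precision.

## Appendix A: The hypothesis class

Throughout the appendices, $\ell$ exceeds a sufficiently large constant. A *tail* is a function $\tau(r)=Ce^{-c\sqrt r}$, and $\nu$ denotes a negligible quantity. The constants in both may change from line to line. Square roots and polynomial prefactors are absorbed in this way.

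### 1. Tools

There are explicit functions $w(t),W(t)$, depending on $\gamma$, that decay faster than $e^{-|t|^a}$ for every $a<1$ [14]. The first is nonnegative, has integral one, and has Fourier transform supported in $[-\gamma/2,\gamma/2]$. Define
$$F_G(A)=\int w(t)\,e^{itG}Ae^{-itG}\,dt,\qquad D(s)=\int W(t)\,e^{itG(s)}\,\partial_sG(s)\,e^{-itG(s)}\,dt .$$
Let $V[G]=V(1)$, where $\partial_sV=iD(s)V$ and $V(0)=1$.

**Fact 1 (Spectral flow [14, 15]).** *There is a tail $\tau$ such that the following hold for paths of strength at most $J+1$, for Hamiltonians on such paths, and for $A$ supported on $X$ with $\|A\|\le1$.*

1. *Each of $F_G(A)$, $V[G]AV[G]^\dagger$ and $V[G]^\dagger AV[G]$ is within $|X|\tau(r)$ of an operator on $X^{+r}$.*
2. *Changing the terms $g_j$ with $j\notin X^{+r}$ changes $F_G(A)$ and $V[G]^\dagger AV[G]$ by at most $|X|^2\tau(r)$.*
3. *If the ground state is unique with gap at least $\gamma/2$ along the path, then $V[G]$ maps the initial ground state to the final one, up to a phase.*

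Items 1 and 2 follow from Lieb–Robinson bounds and Duhamel's formula, and they need no gap. Their constants depend only on the bounds on the terms, so corners in the path are harmless. In item 1 we always truncate by the normalized partial trace, which preserves Hermiticity and does not increase norms. The Fourier support of $w$ gives $F_H(A)\psi=\langle A\rangle_\psi\,\psi$.

**Fact 2 (Clustering [22]).** *For $A,A'$ of norm at most one, supported on $X,X'$,*
$$|\langle AA'\rangle_\psi-\langle A\rangle_\psi\langle A'\rangle_\psi|\le C|X||X'|\,e^{-c\,\mathrm{dist}(X,X')}.$$

**Lemma 1 (Local description of a path).** *Let $G$ be a gapped path from $\Phi_0$ to $\Phi_1$, and let $T\ge4J|X^{+r}|/\gamma$ be an integer. Delete the terms with $j\notin X^{+r}$, and interpolate the others linearly between the times $k/T$. Let $V$ be the spectral flow of the result. Then $\|V\Phi_0-\Phi_1\|_X\le|X|^2\tau(r)$.*

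*Proof.* First interpolate without deleting. This changes $G(s)$ by at most $J|X^{+r}|/T\le\gamma/4$ in norm and leaves the endpoints unchanged. The new path has gap at least $\gamma/2$, so its flow maps $\Phi_0$ to $\Phi_1$ exactly. Now delete the outer terms and use Fact 1(2). ∎

### 2. The admissibility test

Let $T=\lceil4J|\Lambda_2|/\gamma\rceil$. The hypotheses come from all paths of strength at most $J+1$ that

- have terms only for $j\in\Lambda_2$,
- are linear between the times $k/T$, and
- have Pauli coefficients in $2^{-K^2}\mathbb Z$ at those times.

There are $2^{\mathrm{poly}(\ell)}$ of them. Let $F$ be the time average $F_G$ for $G=\sum_{j\in\Lambda_2}h_j(x_0)$.

For a hypothesis $\phi$, form the Hermitian matrix indexed by Pauli strings on $\Lambda_1$,
$$\Gamma_{PP'}=\tfrac12\bigl\langle P[H,P']+[P,H]P'\bigr\rangle_\phi-\gamma\bigl(\langle PP'\rangle_\phi-\langle P\rangle_\phi\langle P'\rangle_\phi\bigr).$$
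The test checks that
$$\Gamma\succeq-\eta,\qquad\|(F(P)-\langle P\rangle_\phi)\phi\|\le\eta\quad\text{for all }P\text{ on }\Lambda_1.\tag{A1}$$
It is run deterministically, with enough precision to accept whenever (A1) holds for $\eta=4^{-K}/2$ and to reject whenever it fails for $\eta=4^{-K}$. It does not use the snapshot.

**Lemma 2.** *Admissible states obey Eqs. (3) and (4). Under (c), some admissible $\phi^\circ$ has $\|\phi^\circ-\psi\|_{\Lambda_1}\le2^{-K}$. The admissible states can be listed, and Eq. (5) minimized, in time $2^{\mathrm{poly}(\ell)}$.*

*Proof.* Write $A=\sum_Pa_PP$ with $\|A\|\le1$. Then $\sum|a_P|^2\le1$, and $\sum|a_P|\le2^K$ because $|\Lambda_1|\le K$. So (A1) implies Eqs. (3) and (4).

Apply Lemma 1 to the path in (c), with $X=B(o,2R+K^3)$ and $r=K^3$. Round the coefficients to the grid. By Duhamel's formula and the finiteness of $\int(1+|t|)|W(t)|\,dt$, rounding changes $D(s)$, and hence the unitary, by at most $\mathrm{poly}(K)2^{-K^2}$. We obtain a hypothesis with
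$$\|\phi^\circ-\psi\|_X\le Ce^{-cK^{3/2}}.$$
For $\psi$ itself, the gap gives $\Gamma\succeq0$, and $(F_H(P)-\langle P\rangle_\psi)\psi=0$. By Fact 1, $F(P)$ is within $Ce^{-cK^{3/2}}$ both of $F_H(P)$ and of an operator on $X$. Hence $\phi^\circ$ satisfies (A1) with $\eta=4^KCe^{-cK^{3/2}}$, which is less than $4^{-K}/2$.

By Eq. (2), the marginal of $\Omega$ on a ball equals that of the normalized projector $\Pi$ for the doubled ball. Every required quantity therefore involves $\mathrm{poly}(\ell)$ qubits and $\mathrm{poly}(\ell)$ digits. Matrix algebra and numerical integration compute it in time $2^{\mathrm{poly}(\ell)}$. ∎

## Appendix B: Rigidity of admissible states

### 1. Isolation

**Lemma 3.** *There are constants $r_0,\kappa>0$ and a tail $\tau$ with the following property. Let $\phi=V\Omega$ and $\phi'$ be admissible, and let $1\le r\le\ell$.*

1. *If they are close at every site of $B(j,r)\subseteq B(o,R)$, then $\langle Vq_jV^\dagger\rangle_{\phi'}\le\tau(r)$.*
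2. *If they are close at every site of $B(j,5r)\subseteq B(o,R)$, then $\|\phi-\phi'\|_{B(j,r)}\le\tau(r)$.*

*Proof.* Put $Q_i=Vq_iV^\dagger$, $e_i=\langle Q_i\rangle_{\phi'}$ and $\chi=V^\dagger\phi'$. Note that $\langle Q_i\rangle_\phi=0$.

*Step 1: overlap gives precision.* We claim that there is a tail $\tau_1$ such that, for $j\in B(o,R)$ and $r_*\le r\le\ell$,
$$\sum_{i\in B(j,2r)}e_i\le\tfrac12\quad\Longrightarrow\quad e_j\le\tau_1(r).\tag{B1}$$
Let $A=V^\dagger F(Q_j)V$. Truncate $Q_j$ to $\Lambda_1$ and apply Eq. (4) to both states. Since $r\le R\le K$, the errors are bounded by a tail:
$$\|A\Omega\|\le\tau(r),\qquad\|(A-e_j)\chi\|\le\tau(r).$$
Three applications of Fact 1(1) put $A$ within a tail of a Hermitian operator $A_r$ on $B(j,r)$. Let $\Pi=\Pi_{B(j,2r)}$. Equation (2), applied to $A_r^2$, gives $\|\Pi A_r\|=\|A_r\Omega\|$. Thus $\|\Pi A\|$ is bounded by a tail. Finally,
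$$e_j\|\Pi\chi\|\le\|\Pi A\|+\|(A-e_j)\chi\|,\qquad\|\Pi\chi\|^2\ge1-\sum_{i\in B(j,2r)}e_i\ge\tfrac12 .$$
This proves (B1). The tail $\tau_1$ does not depend on $\ell$, $r_0$ or $\kappa$.

*Step 2: choice of constants.* Choose an integer $r_1\ge r_*$ such that $(8r+1)^d\tau_1(r)\le1/2$ for all $r\ge r_1$. Let $e_*=\frac12(4r_1+1)^{-d}$. Choose $r_0$ so that every $Q_i$ is within $e_*/4$ of its truncation to $B(i,r_0)$, and set $\kappa=2^{-v}e_*/2$. The Pauli coefficients of the truncation have $\ell_1$-norm at most $2^v$. Closeness at $i$ therefore implies $e_i\le e_*/2+2^v\kappa=e_*$.

*Step 3: doubling.* For $r=2^kr_1\le\ell$, we show that closeness on $B(j,4r)$ implies $e_j\le\tau_1(r)$. The case $k=0$ follows from Step 2 and (B1). Suppose the claim holds for $r$, that $2r\le\ell$, and that the states are close on $B(j,8r)$. Then $e_i\le\tau_1(r)$ for all $i\in B(j,4r)$. These numbers sum to at most $1/2$, so (B1) gives $e_j\le\tau_1(2r)$. Rescaling $r$ proves item 1. Bounded values of $r$ are covered by enlarging the constant in $\tau$.

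For item 2, let $A$ be supported on $B(j,r)$ with $\|A\|\le1$. Truncate $V^\dagger AV$ to an operator $A'$ on $B(j,2r)$, and let $\Pi=\Pi_{B(j,4r)}$. By item 1, $\|\chi-\Pi\chi\|$ is bounded by a tail. Up to tails,
$$\langle A\rangle_{\phi'}\approx\langle\chi|\Pi A'\Pi|\chi\rangle\approx\langle A'\rangle_\Omega\approx\langle A\rangle_\phi ,$$
where the middle step uses Eq. (2). ∎

### 2. A lemma on matrix algebras

The algebra used below has exponentially large dimension, so we need an estimate that does not depend on the dimension.

**Lemma 4.** *Let $\mathcal A$ be a finite direct sum of full matrix algebras, called blocks. Let $H_{\rm in}\in\mathcal A$ be Hermitian and let $\omega$ be a state on $\mathcal A$. Suppose $\zeta\le1/4$ and*
$$\mathrm{Re}\,\omega(a^\dagger[H_{\rm in},a])\ge\gamma\bigl(\omega(a^\dagger a)-|\omega(a)|^2-\zeta\bigr)\quad\text{whenever }\|a\|\le1 .$$
*Then in some block, $H_{\rm in}$ has a unique ground state $\omega_0$, and $|\omega(a)-\omega_0(a)|\le3\sqrt\zeta\,\|a\|$ for all $a\in\mathcal A$.*

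*Proof.* Diagonalize each block, so that $H_{\rm in}=\sum_i\varepsilon_i\pi_i$ with minimal projections $\pi_i$ summing to the identity. For any signs, $a=\sum_i\pm\pi_i$ is unitary and commutes with $H_{\rm in}$. Hence $|\omega(a)|^2\ge1-\zeta$. Averaging over independent signs gives $\sum_i\omega(\pi_i)^2\ge1-\zeta$. So some projection, say $\pi_0$, has $\omega(\pi_0)\ge1-\zeta$.

Let $\pi_i$ be another projection in the same block. Choose $a$ with $a^\dagger a=\pi_0$ and $aa^\dagger=\pi_i$. Cauchy–Schwarz gives $|\omega(a)|^2\le\omega(\pi_i)\le\zeta$. Therefore
$$(\varepsilon_i-\varepsilon_0)\,\omega(\pi_0)\ge\gamma(1-3\zeta)>0,$$
and $\pi_0$ is the unique ground state of its block. Define $\omega_0$ by $\pi_0a\pi_0=\omega_0(a)\pi_0$. For $\|a\|\le1$ we have $|\omega(a)-\omega(\pi_0a\pi_0)|\le2\sqrt\zeta$ and $|\omega(\pi_0a\pi_0)-\omega_0(a)|\le\zeta$. ∎

### 3. Proof of Theorem 2

Write $\phi=V\Omega$ and set
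$$S'=\{i:s+\ell\le|i-o|\le s+19\ell\},\qquad\Pi=\Pi_{S'},\qquad I=B(o,s+10\ell).$$
We first construct an algebra and a Hamiltonian that are common to all the states being compared.

*The interior algebra.* Factor $\Pi=\Pi_1\Pi_2$, where $\Pi_1$ contains the factors that act nontrivially on $I$. Let $\mathcal A_1$ be the $*$-algebra generated by the operators $\Pi_1A\Pi_1$ with $A$ on $I$. Its elements are supported on $B(o,s+11\ell)$, and they commute with $\Pi_1$ and $\Pi_2$.

Multiplication by $\Pi_2$ is a $*$-homomorphism from $\mathcal A_1$ onto an algebra $\mathcal A$ with unit $\Pi$. Its kernel is a sum of blocks. So every $a\in\mathcal A$ equals $\hat a\Pi$ for some $\hat a\in\mathcal A_1$ with $\|\hat a\|=\|a\|$, and $\mathcal A$ has no more blocks than $\mathcal A_1$.

The projector $\Pi_1$ acts trivially on $B(o,s)$. Thus $\mathcal A_1$ contains $A\Pi_1$ for every $A$ on $B(o,s)$, and its central projections commute with every such $A$. They are therefore supported on $S$. The minimal central projections are nonzero and mutually orthogonal, so there are at most $2^{|S|}$ blocks. For the product reference, $\mathcal A_1$ is isomorphic to the full matrix algebra on $I\setminus S'$, and there is one block.

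*The interior Hamiltonian.* Let $h_j'$ be the truncation of $V^\dagger h_j(x_0)V$ to $B(j,\ell)$, and let $H'=\sum_jh_j'$. Only $\mathrm{poly}(\ell)$ terms meet the support of $V$, so $\|V^\dagger HV-H'\|\le\nu$. The terms are of three kinds.

- If $|j-o|\le s+9\ell$, then $h_j'$ acts on $I$, so $\Pi h_j'\Pi\in\mathcal A$. Let $H_{\rm in}$ be the sum of these elements.
- If $s+9\ell<|j-o|\le s+12\ell$, then $B(j,2\ell)\subseteq S'$. By Eq. (2), $\Pi h_j'\Pi$ is a multiple of $\Pi$.
- If $|j-o|>s+12\ell$, then $h_j'$ commutes with $\mathcal A_1$, because the supports are disjoint.

Since $\hat a$ commutes with $\Pi$, it follows that
$$\Pi\,\hat a^\dagger[H',\hat a]\,\Pi=a^\dagger[H_{\rm in},a].\tag{B2}$$

*Assigning a class.* Let $\phi'$ be admissible and close to $\phi$ on $S$. By Lemma 3(1), $V^\dagger\phi'$ is within $\nu$ of a unit vector in the range of $\Pi$. That vector defines a state $\omega$ on $\mathcal A$.

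For $\|a\|\le1$, truncate $V\hat aV^\dagger$ to $\Lambda_1$, which has negligible error, and apply Eq. (3) to $\phi'$. Only $\mathrm{poly}(\ell)$ terms of $H$ contribute to the commutators. Undoing the truncation, replacing $V^\dagger HV$ by $H'$, and replacing $V^\dagger\phi'$ by the unit vector therefore each cost a negligible amount. By (B2), $\omega$ satisfies the hypothesis of Lemma 4 with negligible $\zeta$. Assign $\phi'$ to the block given by that lemma.

Finally, let $A$ act on $B(o,s)$ with $\|A\|\le1$, and let $A'$ be the truncation of $V^\dagger AV$ to $I$. Up to negligible errors,
$$\langle A\rangle_{\phi'}\approx\omega(\Pi A'\Pi)\approx\omega_0(\Pi A'\Pi).$$
The last expression depends on $\phi'$ only through its block. ∎

## Appendix C: Prediction error and running time

Fix a tile. For each feature $\alpha=(j,P)$, write
$$y_\alpha=\langle P\rangle_\psi+b_\alpha+\xi_\alpha,\qquad\mathbb E\,\xi_\alpha=0 .$$
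The factors $3/p$ compensate exactly for the random bases and the coin flips. The bias $b_\alpha$ comes only from the unknown channels, so $|b_\alpha|\le v\theta$. Each $y_\alpha$ lies in an interval of length $M=2(3\ell)^v$.

### 1. Concentration within one snapshot

**Lemma 5.** *Let $n_c=4^v\ell^d$. Fix a finite family of real vectors $u$ indexed by features, and numbers $c(u)$ with $\sum_ue^{-c(u)}\le e^{-\ell}$. Except with negligible probability, all these vectors satisfy*
$$|\xi\cdot u|\le M\sqrt{n_c\,c(u)}\,\|u\|_2 .$$

*Proof.* Color $(j,P)$ by $j$ modulo $\ell$ and by the translate of $P$ to the origin. There are at most $n_c$ colors. Features of one color have supports at distance at least $\ell-2r_0$.

Each $y_\alpha$ is the outcome of a three-outcome generalized measurement on $B(j,r_0)$. Compare the joint law of $y_\alpha$ and any set of other variables of its color with the product of the two marginal laws. Their $\ell_1$ distance is a sum of three connected correlations between a measurement operator for $y_\alpha$ and an operator of norm at most one on the other supports. By Fact 2 it is negligible. Removing the $\mathrm{poly}(\ell)$ variables one at a time shows that the law of each color is within $\nu$ of the product of its marginals.

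Let $u^{(k)}$ be the restriction of $u$ to color $k$. Under the product law, Hoeffding's inequality gives
$$\Pr\Bigl[|\xi\cdot u^{(k)}|>M\sqrt{c(u)}\,\|u^{(k)}\|_2\Bigr]\le2e^{-c(u)}.$$
Take the union over $u$ under the product law, and then transfer this single event to the true law. Over all colors, the failure probability is at most $n_c(2e^{-\ell}+\nu)$. The claim follows from $\sum_k\|u^{(k)}\|_2\le\sqrt{n_c}\,\|u\|_2$. ∎

### 2. Error of the trained model

For admissible $\phi$, let $\Delta_\alpha(\phi)=\langle P\rangle_\phi-\langle P\rangle_{\phi^\circ}$, with $\phi^\circ$ from Lemma 2. Write $\Delta=\Delta(\phi^*)$, and let $\Delta^{(t)}$ be its restriction to annulus $t$. Set
$$E_t=\|\Delta^{(t)}\|_2^2,\qquad\mathcal E=\sum_{t=0}^\ell2^{-t}E_t,\qquad\Theta=3\ell n_cM^2\le C\ell^{\,d+2v+1}.$$
For the product reference let $\Xi=0$. Otherwise let $\Xi=C\ell^d\lambda^{d-1}\ge1$, with $C$ large enough that every shell in Theorem 2 has at most $\Xi$ sites. In both cases that theorem gives at most $2^\Xi$ classes.

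**Lemma 6.** *If $\theta_0$ is a small enough constant, then $\mathcal E\le32\,\Theta\,\Xi+\nu$, except with negligible probability.*

*Proof.* Comparing the losses of $\phi^*$ and $\phi^\circ$ gives
$$\mathcal E\le2\sum_{t<\ell}2^{-t}\,(\xi+b)\cdot\Delta^{(t)}+\nu.\tag{C1}$$
Here the contribution of annulus $\ell$, at most $2^{-\ell}\mathrm{poly}(\ell)$, has been absorbed into $\nu$.

*A fixed family of vectors.* For $t<\ell$, consider the shells of Theorem 2 with inner radii
$$s=(t+1)\lambda+\ell+22\ell i,\qquad0\le i<\mu .$$
They are disjoint and lie in annulus $t+1$. Each ball $B(o,s)$ contains the supports of all features of annulus $t$.

The *pattern* of an admissible $\phi$ on such a shell lists the nearest integers to $\Delta_\alpha(\phi)/\kappa$, over the features whose site is in the shell. States with the same pattern are close on the shell. By Theorem 2, they split into at most $2^\Xi$ classes.

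Choose a representative $\phi$ of each class. Let $u$ be the restriction of $\Delta(\phi)$ to annulus $t$, and set $c(u)=3\ell(k+\Xi)$, where $k$ is the number of nonzero entries of the pattern. If $k+\Xi=0$, there is one class and it contains $\phi^\circ$. In that case take $u=0$ and omit it from the family.

None of these choices depends on the snapshot. There are $\ell\mu$ shells, and each has at most $\mathrm{poly}(\ell)^k$ patterns with $k$ nonzero entries. Thus
$$\sum_ue^{-c(u)}\le\ell\mu\sum_{k\ge0,\ k+\Xi\ge1}\mathrm{poly}(\ell)^k\,2^\Xi\,e^{-3\ell(k+\Xi)}\le e^{-\ell}.$$
From now on, assume the conclusion of Lemma 5 for this family.

*The noise term.* A nonzero entry in the pattern of $\phi^*$ requires $|\Delta_\alpha|\ge\kappa/2$. So one of the $\mu$ shells in annulus $t+1$ has
$$k\le\frac{4E_{t+1}}{\kappa^2\mu}.$$
The vector $u$ for the class of $\phi^*$ on this shell differs negligibly from $\Delta^{(t)}$. Therefore
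$$|\xi\cdot\Delta^{(t)}|\le\sqrt{\Theta(k+\Xi)E_t}+\nu\le\frac{E_t}8+2\Theta(k+\Xi)+\nu\le\frac{E_t}8+\frac{E_{t+1}}{16}+2\Theta\Xi+\nu .$$
The last step uses $\mu\ge128\,\Theta/\kappa^2$. Summing over $t$, the noise contributes at most $\mathcal E/2+8\Theta\Xi+\nu$ to (C1).

*The bias term.* Let $\mathcal D$ be the set of sites in the annuli at which $\phi^*$ and $\phi^\circ$ are not close. Each has a feature with $|\Delta_\alpha|>\kappa$, so
$$\sum_{i\in\mathcal D}2^{-t(i)}\le\mathcal E/\kappa^2 .$$
Consider a feature $\alpha=(j,P)$ in an annulus $t<\ell$. By Lemma 3(2), $|\Delta_\alpha|$ is negligible if $\mathrm{dist}(j,\mathcal D)>5\ell$, and is otherwise at most $\tau(\mathrm{dist}(j,\mathcal D))$ for a tail $\tau$. In the second case, charge $\alpha$ to a nearest site of $\mathcal D$. That site lies in the same or an adjacent annulus. Tails are summable over $\mathbb Z^d$, so
$$\sum_{t<\ell}2^{-t}\|\Delta^{(t)}\|_1\le C\mathcal E+\nu .$$
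For a small enough constant $\theta_0$, the bias contributes at most $\mathcal E/4+\nu$ to (C1).

Altogether $\mathcal E\le\frac34\mathcal E+8\Theta\Xi+\nu$, which proves the lemma. ∎

### 3. Proof of Theorem 1

Call a site $j$ of the tile *good* if $\mathrm{dist}(j,\mathcal D)>5\ell$, and *bad* otherwise. The ball $B(j,5\ell)$ lies in annulus $0$. At a good site, Lemmas 2 and 3 give $\|\phi^*-\psi\|_{B(j,\ell)}\le\nu$.

To define the unitary $U$ used for prediction, apply Lemma 1 to the segment from $x_0$ to $x$, with $X=B(j,r_*)$ and $r=\lfloor\ell/2\rfloor$. Then $U^\dagger PU$ is supported on $B(j,\ell)$. Hence, at a good site,
$$\sup_x\bigl|h_P^*(x)-\langle P\rangle_{\psi(x)}\bigr|\le\nu.\tag{C2}$$
At any site, the error is at most a constant.

*Product reference.* Here $\Xi=0$. By Lemma 6, annulus $0$ contains no site of $\mathcal D$, except with negligible probability. So each site is bad with negligible probability.

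Write $O=\sum_Pc_PP$. The Pauli 1-norm inequality [2, Theorem 2] states that $\sum_P|c_P|\le C\|O\|$ for every sum of geometrically local observables. With (C2), it gives
$$\mathbb E\,\sup_x\bigl|h_O^*(x)-\langle O\rangle_{\psi(x)}\bigr|\le\nu .$$
Our choice of $\ell$ makes $\nu\le\epsilon\delta$, and Markov's inequality proves part 1.

*General reference.* When Lemma 6 holds, annulus $0$ contains at most $C\Theta\Xi$ sites of $\mathcal D$. The fraction of bad sites in the tile is then at most
$$\frac{C\ell^d\,\Theta\,\Xi}{(\lambda/4)^d}\le\frac{C\ell^{\,3d+2v+1}}{\lambda}\le\frac1\ell .$$
The expected fraction of sites lying in tiles where Lemma 6 fails is negligible. By Markov's inequality, that fraction is at most $1/\ell$, except with negligible probability. Since $2/\ell\le\beta$, part 2 follows.

*Time.* There are at most $n$ tiles, each costing $2^{\mathrm{poly}(\ell)}$ by Lemma 2. A prediction involves $O(n)$ Pauli observables, each with the same cost. ∎

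### 4. Proofs of the corollaries

For Corollary 1, take $\epsilon$ and $\delta$ to be small inverse polynomials in $n$, and apply a union bound over the $O(n)$ local Pauli observables. The energy is a linear combination of their expectations with bounded coefficients.

For Corollary 2, assume also that $v\theta_0\le\kappa/6$. Average each $y_\alpha$ over the snapshots. By Hoeffding's inequality, with probability $1-\delta$ all $O(n)$ averages are within $\kappa/3$ of $\langle P\rangle_\psi$. In each tile, select any admissible state whose features are all within $\kappa/2$ of these averages. The state $\phi^\circ$ qualifies, and any state that qualifies is close to $\phi^\circ$ at every site of the annuli. So every site is good. Equation (C2) and the Pauli 1-norm inequality finish the proof, with $\ell=O(\log^2(1/\epsilon))$. ∎

## Appendix D: Lower bounds

*Proof of Proposition 1.* As in [1], encode a Boolean formula on a square grid of polynomial size. Use a diagonal unit penalty for each violated wire or gate and for a false output, and pin unused qubits to $|0\rangle$. If the formula has exactly one satisfying assignment, this Hamiltonian has gap at least one and its unique ground state is a basis state. Let $H(x)$ be this Hamiltonian for all $x$.

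Conjugating $\sum_j|1\rangle\langle1|_j$ by single-qubit rotations gives a gapped path to any basis state, so (c) holds. Estimating $\langle\sigma^z\rangle$ on the input wires, with repetition and majority vote, finds the assignment. The Valiant–Vazirani reduction [23] gives the first claim.

For the second claim, take $p=1/(10n)$. A string of random bases and coin flips is then within total variation distance $1/10$ of a true snapshot. Run the assumed algorithm on fresh strings of this kind and argue as before. ∎

*Proof of Proposition 2.* Place qubits on the edges of a square grid graph, and embed it in $\Lambda$ with the spare qubits pinned to $|0\rangle$. The reference state is stabilized by all plaquette operators $\prod\sigma^z$ and all star operators $A_i=\prod\sigma^x$. The only relation among them is $\prod_iA_i=1$.

Let $i_0$ be a central vertex and $i_1$ a corner. Define $H^\pm$ by deleting the term at $i_0$ from the reference Hamiltonian and requiring $A_{i_1}=\pm1$. Both Hamiltonians have gap one and a unique ground state $\psi^\pm$, in which $A_{i_0}=\pm1$. Up to a phase, $\psi^-$ is obtained from $\psi^+=\Omega$ by applying $\sigma^z$ along any path from $i_0$ to $i_1$. This is a product of single-qubit rotations, so (c) holds. Take $\theta=0$.

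Call an edge *open* if it is measured in the $\sigma^z$ basis or its outcome is replaced. Edges are open independently, with probability $1-2p/3\ge2/3$. This exceeds the bond percolation threshold $1/2$ of the square lattice. So an open path joins $i_0$ to $i_1$ within the square with probability at least some $c>0$ independent of $L$ [24].

Condition on bases and replacements for which such a path exists. Applying $\sigma^z$ along it does not change the law of the recorded outcomes. The two snapshot distributions therefore share a component of weight at least $c$. ∎

## References

[1] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, J. Preskill, *Provably efficient machine learning for quantum many-body problems*, arXiv:2106.12627.

[2] L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng, J. Preskill, *Improved machine learning algorithm for predicting ground state properties*, arXiv:2301.13169.

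[3] E. Onorati, C. Rouzé, D. Stilck França, J. D. Watson, *Efficient learning of ground & thermal states within phases of matter*, arXiv:2301.12946.

[4] M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi, A. Gheorghiu, *Predicting ground state properties: constant sample complexity and deep learning algorithms*, arXiv:2405.18489.

[5] Š. Šmíd, R. Bondesan, *Accurate learning of equivariant quantum systems from a single ground state*, arXiv:2405.12309.

[6] H.-Y. Huang, R. Kueng, J. Preskill, Nat. Phys. **16**, 1050 (2020).

[7] E. Farhi, D. Gosset, A. Hassidim, A. Lutomirski, D. Nagaj, P. Shor, Phys. Rev. Lett. **105**, 190503 (2010).

[8] C.-F. Chen, R. King, *Catalytic tomography of ground states*, arXiv:2512.10247.

[9] Y. Liu, J. Preskill, H.-Y. Huang, *Certified discovery of quantum phase diagrams*, arXiv:2611.25064.

[10] Z. J. Wang, D. Dechant, Y. J. Patel, J. Tura, *Mitigating shot noise in local overlapping quantum tomography with semidefinite programming*, arXiv:2501.18546.

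[11] A. El Alaoui, A. Montanari, *On the computational tractability of statistical estimation on amenable graphs*, arXiv:1904.03313.

[12] V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, D. Panigrahi, arXiv:2402.18263; S. Ghoshal, K. Makarychev, Y. Makarychev, arXiv:2403.02212.

[13] M. B. Hastings, X.-G. Wen, Phys. Rev. B **72**, 045141 (2005).

[14] S. Bachmann, S. Michalakis, B. Nachtergaele, R. Sims, Commun. Math. Phys. **309**, 835 (2012).

[15] B. Nachtergaele, R. Sims, A. Young, J. Math. Phys. **60**, 061101 (2019).

[16] T. J. Osborne, Phys. Rev. A **75**, 032321 (2007).

[17] M. B. Hastings, J. Stat. Mech. P08024 (2007).

[18] S. Bravyi, M. B. Hastings, S. Michalakis, J. Math. Phys. **51**, 093512 (2010).

[19] S. Bravyi, D. Poulin, B. Terhal, Phys. Rev. Lett. **104**, 050503 (2010).

[20] H. Tasaki, *The Lieb–Schultz–Mattis theorem: a topological point of view*, arXiv:2202.06243.

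[21] H. Fawzi, O. Fawzi, S. O. Scalet, Nat. Commun. **15**, 7394 (2024).

[22] M. B. Hastings, T. Koma, Commun. Math. Phys. **265**, 781 (2006); B. Nachtergaele, R. Sims, Commun. Math. Phys. **265**, 119 (2006).

[23] L. G. Valiant, V. V. Vazirani, Theor. Comput. Sci. **47**, 85 (1986).

[24] G. Grimmett, *Percolation*, 2nd ed. (Springer, 1999).

[25] A. Kitaev, Ann. Phys. **303**, 2 (2003).
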